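# The Hierarchy of Polynomial Hidden Weights in Depth-Two Threshold Networks Is Strict Below $n$ and Collapses Above $n$

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

How coarsely can the hidden weights of a network be quantized if no layer may be added? We study networks with $n$ Boolean inputs, one hidden layer with integer weights, and unrestricted real thresholds and output weights. Fix $0<\varepsilon\le1$. Every polynomial-size network of this kind with polynomially bounded hidden weights is equivalent to a polynomial-size one with hidden weights at most $n^{1+\varepsilon}$. Our main result is that $n^{1-\varepsilon}$ is not enough. Some function computed in polynomial size with hidden weights at most $n$ requires more than $2^{n^{\varepsilon/5}}$ hidden units when these weights are at most $n^{1-\varepsilon}$. This holds for arbitrary activation functions, and no margin is assumed. Consequently, the polynomial-size classes defined by the weight bounds $n^\alpha$ grow strictly for $\alpha<1$ and coincide for $\alpha>1$. For this class of networks, the critical precision is $\log_2 n$ bits per hidden weight, to first order.

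## 1 Introduction

A hardware designer would like each weight of a neural network to fit in a few bits. Mayoraz and Aviolat [MA95] took this wish to its limit with majority networks, whose weights lie in $\{-1,0,+1\}$, and they found experimentally that such networks compete well with real-weighted ones. Their algorithms add layers when needed, and their paper ends with the search for a method confined to a single hidden layer. Convergence of such a method can be obtained by boosting [Fre95], if the local optimization problems are solved well enough. But no algorithm can build a small network that does not exist. We therefore ask how much precision a single hidden layer needs in order to remain small.

When layers may be added, the situation is well understood. One extra layer reduces arbitrary weights to polynomial ones [GHR92, GK98, AM05], following earlier simulations in [SB91]. A further layer, which copies the inputs, reduces them to $\pm1$. Kilic, Sima and Bruck [KSB22] obtain smaller weights in depth two for particular functions and ask for general quantization techniques. For a single threshold unit, a fine hierarchy of weight sizes is known [BB95].

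Much less is known for one hidden layer followed by an unrestricted output unit. With polynomial hidden weights and polynomial size, this is the class $\mathrm{THR}\circ\mathrm{MAJ}$. It also describes sigmoidal networks with polynomial integer weights [LRWW26]. Exponential lower bounds against it come from sign-rank [For02, FKL$^+$01]. The closest earlier result is due to Chattopadhyay and Mande [CM17], who proved that exponential hidden weights are stronger than polynomial ones. We know of no earlier work that separates two positive powers of $n$ in this model.

The two usual methods cannot give such a separation. The discriminator lemma [HMP$^+$93] requires small output weights. Sign-rank is polynomial for every function of the class, whatever the degree of the polynomial bounding the weights.

We show that the hierarchy of polynomial weight bounds is strict below $n$ and collapses above $n$. The collapse is elementary, and the separation is our main contribution. Its proof has two parts. First, a small network with small weights cannot concentrate its potential, with exponential accuracy, on a few values of a certain vector of counts. Second, there is a function whose signs alone force such a concentration.

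The model and the results are stated in section 2, and section 3 collects the tools borrowed from the literature. Section 4 proves the collapse. Sections 5 and 6 contain the two parts of the lower bound.

## 2 Networks with bounded hidden weights

Let $\mathbb B=\{-1,+1\}$, and let $\operatorname{sgn}$ be $+1$ on positive numbers and $-1$ elsewhere. Logarithms are in base 2. For an integer $B\ge1$, a *$B$-network* of *size* $s$ is given by its *potential*

$$p(x)=\sum_{j=1}^{s}\varphi_j(w^j\cdot x),\qquad w^j\in\{-B,\dots,B\}^n,$$

where the $\varphi_j:\mathbb Z\to\mathbb R$ are arbitrary. Each term is a *unit*. The network *computes* $f:\mathbb B^n\to\mathbb B$ if $f=\operatorname{sgn}p$. It is a *threshold $B$-network* if every $\varphi_j(y)$ has the form $v_j\operatorname{sgn}(y+\theta_j)$ with $v_j,\theta_j$ real.

An output threshold costs one unit, and direct links from the inputs to the output cost $n$ units. The majority networks of [MA95] with one hidden layer are threshold 1-networks. In lower bounds we may assume $f(x)p(x)>0$ for all $x$, since a small positive constant can be subtracted from $\varphi_1$.

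Split the inputs into two parts and view $p$ as a matrix. Each $w^j$ takes at most $2nB+1$ values on the first part, so

$$\operatorname{rank}p\le s(2nB+1)\quad\text{for every such splitting.}\tag{1}$$

> **Theorem 2.1** Let $b=\max\{2,\,1+\lfloor B/n\rfloor\}$ and $D=\lceil n/B\rceil\,\lceil\log_b(W+1)\rceil$. The potential of any $W$-network of size $s$ is also the potential of a threshold $B$-network of size at most $s(2nB+1)(2B+1)^D$.

For polynomial $W$ and fixed $\varepsilon>0$, the size is thus multiplied by at most

- $n^{O(1)}$ if $B=\lfloor n^{1+\varepsilon}\rfloor$,
- $n^{O(\log n)}$ if $B=n$,
- $2^{O(n^\varepsilon\log^2n)}$ if $B=\lfloor n^{1-\varepsilon}\rfloor$ and $\varepsilon\le 1$.

> **Theorem 2.2** For every $0<\varepsilon\le1$ there is a constant $C$ such that, for all sufficiently large $n$, some $f:\mathbb B^n\to\mathbb B$ has the following properties.
>
> (a) It is computed by a threshold $n$-network of size at most $n^C$.
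>
> (b) Every $B$-network with $B\le n^{1-\varepsilon}$ that computes it has size greater than $2^{n^{\varepsilon/5}}$.

For $\alpha\ge0$, let $\mathcal C_\alpha$ be the class of sequences of functions computed by threshold $\lfloor n^\alpha\rfloor$-networks of polynomial size.

> **Corollary 2.3** Let $0\le\alpha<\beta$. If $\alpha<1$, then $\mathcal C_\alpha\subsetneq\mathcal C_\beta$. If $\alpha>1$, then $\mathcal C_\alpha=\mathcal C_\beta$.

**Proof**: The equality follows from theorem 2.1. For the strict inclusion we may assume $\beta\le1$. Apply theorem 2.2 with $\varepsilon=(1-\alpha/\beta)/2$ to the first $n'=\lfloor n^\beta\rfloor$ inputs, and ignore the others. For large $n$ we have $n^\alpha\le(n')^{1-\varepsilon}$, and the lower bound is superpolynomial in $n$. $\triangle$

## 3 Borrowed Tools

The first tool says that a polynomial is not too small at a typical point of the torus, that is, when all its variables have modulus 1. We write $\|F\|_\infty$ for its maximum modulus there.

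> **Lemma 3.1** Let $F$ be a Laurent polynomial. For each variable take the difference between its largest and smallest exponent, and suppose that these differences sum to at most $K$, where $K>0$. Then $|F|\ge2^{-2K}\|F\|_\infty$ on at least half of the torus.

**Proof**: Assume $F\neq0$. Mahler's inequality [Mah62] states that the moduli of the coefficients sum to at most $2^{K+\mathbb E\log|F|}$, the mean being taken over the torus. So the nonnegative variable $\log(\|F\|_\infty/|F|)$ has mean at most $K$. Apply Markov's inequality. $\triangle$

A *kernel* is a real function $A(u,v)$ on $U\times U$, where $U$ is a finite set with the uniform probability. It acts on $L^2(U)$ by $(A\phi)(u)=\mathbb E_vA(u,v)\phi(v)$. Its operator norm $\|A\|$ is at most $\max|A|$ and is multiplicative under tensor products. Products of kernels are always meant pointwise. If $A$ has rank at most $R$, its singular value decomposition gives, for any kernel $N$,

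$$|\mathbb E[AN]|\le R\,\|A\|\,\|N\|\qquad\text{and}\qquad|\mathbb E[AN]|\le\big(R\,\mathbb E[A^2]\big)^{1/2}\|N\|.\tag{2}$$

The next lemma plays the role that Forster's rescaling [For02] has in sign-rank arguments such as [RS10].

> **Lemma 3.2** Let $H>0$ be a kernel of rank at most $R$. There are functions $\omega,\omega'\ge0$ such that $\tilde H(u,v)=\omega(u)\omega'(v)H(u,v)$ satisfies $\tilde H\le4R$, $\|\tilde H\|\le1$ and $\frac12\le\mathbb E\tilde H\le1$.

**Proof**: By Sinkhorn's theorem [Sin64], the rows and columns of a positive square matrix can be rescaled so that all of them have mean 1. The rescaled kernel has norm 1. It therefore equals $\sum_i\sigma_i\phi_i(u)\psi_i(v)$, with at most $R$ terms, $0\le\sigma_i\le1$, and orthonormal families $(\phi_i)$ and $(\psi_i)$.

Set to zero the rows where $\sum_i\phi_i(u)^2>4R$ and the columns where $\sum_i\psi_i(v)^2>4R$. This affects at most a quarter of the rows and a quarter of the columns, so the mean stays at least $\frac12$. The norm does not increase. The remaining entries are at most $4R$ by the Cauchy–Schwarz inequality. $\triangle$

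Finally, Sherstov [She21, Theorem 1.1] proved that there is a constant $\gamma>0$ with the following property. For all large $t$ there is a linear threshold function $h:\mathbb B^t\to\mathbb B$ whose uniform distance to every polynomial of degree at most $\gamma t$ is at least $1-2^{-\gamma t}$. We use this in dual form. For a signed measure $\mu$ on $\mathbb B^t$, put $\hat\mu(S)=\sum_z\mu(z)\prod_{j\in S}z_j$.

> **Lemma 3.3** There is a probability distribution $\nu$ on $\mathbb B^t$ with $|\widehat{h\nu}(S)|\le2^{-\gamma t}$ whenever $|S|\le\gamma t$.

**Proof**: Linear programming duality gives a signed measure $\psi$ with $\sum|\psi|=1$ and $\sum h\psi\ge1-2^{-\gamma t}$, such that $\hat\psi(S)=0$ for $|S|\le\gamma t$. Take $\nu=|\psi|$. Then $\sum|h\nu-\psi|=\sum(\nu-h\psi)\le2^{-\gamma t}$. $\triangle$

## 4 Reduction of the Weights

A large weight can be cut into digits, as in the simulations cited above. The digit sums can then be recombined modulo $2B+1$ without a new layer.

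> **Lemma 4.1** Let $w^1,\dots,w^D$ be integer vectors with $\|w^l\|_1\le B$. Every real function of $(w^1\cdot x,\dots,w^D\cdot x)$ is the potential of a threshold $B$-network of size at most $(2nB+1)(2B+1)^D$.

**Proof**: Put $q=2B+1$. Each $w^l\cdot x$ is determined by its residue modulo $q$, so the function can be expanded in the $q^D$ characters of $\mathbb Z_q^D$. The character indexed by $(c_1,\dots,c_D)$ equals $\exp(2\pi\mathrm i\,w\cdot x/q)$, where $w\in\{-B,\dots,B\}^n$ is congruent to $\sum_lc_lw^l$ modulo $q$. Taking real parts gives a $B$-network of size $q^D$. Finally, every function of $w\cdot x$ is a linear combination of the functions $\operatorname{sgn}(w\cdot x-j+\frac12)$ with $-nB\le j\le nB$. $\triangle$

**Proof of theorem 2.1**: Consider one unit. Write the absolute values of its weights in base $b$, and attach the signs to the digits. Split the inputs into $\lceil n/B\rceil$ parts of size at most $\min\{n,B\}$. Each digit position and each part give a vector of $\ell_1$-norm at most $\min\{n,B\}(b-1)\le B$. The unit is a function of these $D$ linear forms, so lemma 4.1 applies. $\triangle$

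## 5 Cancellation of Hidden Units

### 5.1 Boxes

Take $k$ disjoint sets of inputs, called *cells*, and choose two assignments for each of them. The resulting $2^k$ assignments form a *box*, indexed by $\xi\in\{0,1\}^k$. A unit is *neutral* on a cell if its weighted sum is the same for both assignments of that cell.

A unit that is neutral on some cell contributes nothing to the alternating sum $\sum_\xi(-1)^{|\xi|}p$ over the box. This cancellation is exact, however large the output weight may be. Restriction arguments against unbounded output weights go back at least to [KP97]. For ternary weights the idea gives an exponential bound at once.

> **Proposition 5.1** For $n$ divisible by 76, some function computed by a threshold 4-network of size $O(n)$ requires 1-networks of size $2^{\Omega(n)}$.

**Proof**: Form $k=n/76$ cells of 19 quadruples each, and give the inputs of every quadruple the coefficients $0,1,2,4$. Let $S(x)$ be the sum of the coefficients of the inputs equal to $+1$, and let $f=(-1)^{\lfloor S/4\rfloor}$. This is a function of one linear form with weights at most 4, which gives the upper bound.

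A *move* in a cell consists of two positions of a quadruple and a set of 4, 2 or 1 quadruples. The number is 4 if the two coefficients have an odd difference, 2 if they differ by 2, and 1 if they differ by 4. The two assignments of the move put $+1$ in the first, respectively the second, position of these quadruples, and $-1$ elsewhere in the cell. They change $S$ by 4 modulo 8. Hence $f=\pm(-1)^{|\xi|}$ on every box made of moves, and the alternating sum of $p$ is nonzero.

A ternary unit has two equal weights in every quadruple, and some pair of positions occurs for at least four of the 19 quadruples. So the unit is neutral for at least one of the $N=O(1)$ moves of each cell. Choose the moves cell by cell, each time cancelling at least a fraction $1/N$ of the remaining units. Some unit must survive, and so $s(1-1/N)^k\ge1$. $\triangle$

When $B$ is close to $n$, we cannot ask that $f$ be a parity on the box. We shall only ask that the two assignments of each cell differ in a vector of counts.

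### 5.2 Addresses

Fix $0<\varepsilon\le1$. From now on $n$ is sufficiently large, and implied constants may depend on $\varepsilon$. Put

$$B=\lfloor n^{1-\varepsilon}\rfloor,\quad d=2\lceil n^{\varepsilon/5}\rceil+2,\quad\rho=2^{d-2},\quad J=\lceil n^{\varepsilon/20}\rceil,\quad r=\lceil20/\varepsilon\rceil+1 .$$

Let $V=rJB+1$, let $L$ be the least power of two with $L\ge16Vd$, and put

$$k=dL,\qquad K=rJk,\qquad\Gamma=(2K+d)\,d\log L+2k+d\log n.\tag{3}$$

Then $J^{r-1}\ge n$, $K=O(Bd^2J^2)=o(n)$ and $\Gamma=O(Bd^3J^2\log n)$.

Reserve $K$ inputs, denoted by $x$. They form $d$ *groups* of $L$ cells, and every cell consists of $r$ rows of $J$ inputs. The *address* $a(x)\in\{0,\dots,kJ\}^r$ has as its $l$-th coordinate the number of inputs equal to $+1$ in the $l$-th rows of all cells together. There are at most $n^r$ addresses.

Consider a $B$-network of size $s\le2^{n^{\varepsilon/5}}$. By (1), its potential has rank at most $\rho$ across every splitting of the inputs.

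> **Lemma 5.2** There is a box $x(\xi)$ on these $k$ cells such that:
>
> (i) $a(x(\xi))=a(x(0))+\sum_j\xi_je_j$, with nonzero vectors $e_j\in\{-J,\dots,J\}^r$;
>
> (ii) every unit is neutral on at least $d$ cells of every group.

**Proof**: In each cell, fix one assignment for each of the $N=(J+1)^r$ vectors of row counts. Note that $N\ge nJ\ge2V$. Choose two distinct assignments among these uniformly at random, independently for the different cells. This ensures (i).

The weighted sum of a unit over a cell lies in $[-rJB,rJB]$ and has fixed parity, so it takes at most $V$ values. By the Cauchy–Schwarz inequality, the unit is neutral on the cell with probability at least

$$\frac{N^2/V-N}{N(N-1)}\ge\frac1{2V}.$$

The expected number of neutral cells in a group is thus at least $8d$. By Chernoff's bound, there are fewer than $d$ with probability at most $e^{-3d}$. Since $sd\,e^{-3d}<1$, some choice satisfies (ii). $\triangle$

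Fix such a box, and write $a(\xi)$ for $a(x(\xi))$.

### 5.3 Few addresses or many?

With weights as large as $n$, lemma 4.1 gives a small network whose potential is the indicator of one address. We now show that our network cannot imitate this on the box, even approximately.

> **Proposition 5.3** Fix the inputs outside the cells arbitrarily, and let $c(\xi)$ be the potential at $x(\xi)$. For every set $E$ of at most $d$ addresses,
> $$\max_\xi|c(\xi)|\le2^{\Gamma}\max_{\xi:\,a(\xi)\notin E}|c(\xi)|,$$
> where an empty maximum is 0.

Cancellation gives linear relations between the signed sums of $c$ over the level sets of the address. These relations are useful only if one such sum is large. To find one, we start with separate variables for all cells and merge them gradually. Recursive merging of variables is familiar from identity testing [FS13]. The merging step below is a quantitative form of the fact that multiples of $\prod_g(X_g-Y_g)$ have exponential rank, in the spirit of the lower bounds for multiples in [FSTW16].

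For $\lambda\in\{0,\dots,\log L\}^d$, divide the $g$-th group into consecutive *parts* of $2^{\lambda_g}$ cells. Attach to each part $P$ a vector $\tau_P$ of $r$ variables, and define

$$F_\lambda(\tau)=\sum_{\xi}(-1)^{|\xi|}c(\xi)\prod_P\tau_P^{\;\sum_{j\in P}\xi_je_j},$$

in multi-index notation. The exponents of a scalar variable of $\tau_P$ range over an interval of length at most $|P|J$. These lengths sum to at most $K$, so lemma 3.1 applies to every $F_\lambda$. Let $\lambda+1_g$ denote $\lambda$ with its $g$-th entry increased by 1.

> **Lemma 5.4** If $\lambda_g<\log L$ for all $g$, then $\|F_{\lambda+1_g}\|_\infty\ge2^{-2K-d}\|F_\lambda\|_\infty$ for some $g$.

**Proof**: In each group, pair the first part with the second, the third with the fourth, and so on. Let $X_g$ collect the variables of the left members of the pairs in group $g$, and let $Y_g$ collect those of the right members. Substituting $X_g=Y_g$ in $F_\lambda$ gives $F_{\lambda+1_g}$.

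The function $c$ has rank at most $\rho$ across the splitting into left and right cells. Hence $F_\lambda(X;Y)$ is a sum of at most $\rho$ products of a function of $X$ by a function of $Y$.

For each $g$, draw two independent uniform points $\theta_g^0,\theta_g^1$ of the torus on which $X_g$ ranges. For $\sigma,\sigma'\in\{0,1\}^d$, put

$$A_{\sigma\sigma'}=F_\lambda\big(\theta_1^{\sigma_1},\dots,\theta_d^{\sigma_d}\,;\;\theta_1^{1-\sigma'_1},\dots,\theta_d^{1-\sigma'_d}\big).$$

This matrix has rank at most $\rho$. In an off-diagonal entry, $X_g=Y_g$ for some $g$, so the entry has modulus at most $\max_g\|F_{\lambda+1_g}\|_\infty$.

Each diagonal entry is the value of $F_\lambda$ at a uniform point of its torus. By lemma 3.1, there is a choice of the $\theta$'s for which at least $2^{d-1}$ diagonal entries have modulus at least $2^{-2K}\|F_\lambda\|_\infty$. Since $2^{d-1}>\rho$, the corresponding principal submatrix is singular. It is therefore not strictly diagonally dominant, which gives

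$$2^{-2K}\|F_\lambda\|_\infty\le2^d\max_g\|F_{\lambda+1_g}\|_\infty .\qquad\triangle$$

**Proof of proposition 5.3**: Since all $e_j$ are nonzero, different $\xi$ give different monomials of $F_0$. Thus $\|F_0\|_\infty\ge\max|c|$. Apply lemma 5.4 repeatedly, until some group $g$ consists of a single part. This takes at most $d\log L$ steps, and the final $\lambda$ satisfies

$$\|F_\lambda\|_\infty\ge2^{-(2K+d)d\log L}\max|c|.$$

Write $\xi=(\zeta,\zeta')$, where $\zeta$ corresponds to group $g$, and put

$$G_{\zeta'}(a)=\sum_{\zeta:\;a(\zeta,\zeta')=a}(-1)^{|\zeta|}c(\zeta,\zeta').$$

Once $\zeta'$ is fixed, the total address determines the exponent of the single part of group $g$. So $F_\lambda$ is a sum of at most $2^k$ signed monomials whose coefficients are the numbers $G_{\zeta'}(a)$. We can therefore fix $\zeta'$ and $a^*$ such that $G=G_{\zeta'}$ satisfies

$$|G(a^*)|\ge2^{-(2K+d)d\log L-k}\max|c|.\tag{4}$$

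Let $c_{\rm out}$ be the maximum of $|c(\xi)|$ over $a(\xi)\notin E$. Clearly $\sum_{a\notin E}|G(a)|\le2^Lc_{\rm out}$. We claim that

$$|G(a^*)|\le n^d\,2^L\,c_{\rm out}.\tag{5}$$

This is immediate if $a^*\notin E$. Otherwise, for each $a'\in E\setminus\{a^*\}$ choose a coordinate $l(a')$ in which $a'$ differs from $a^*$, and put

$$\pi(a)=\prod_{a'\in E\setminus\{a^*\}}\big(a_{l(a')}-a'_{l(a')}\big).$$

Then $\pi$ vanishes on $E\setminus\{a^*\}$, we have $|\pi(a^*)|\ge1$, and $|\pi|\le n^d$ on all addresses.

By lemma 5.2(i), $\pi(a(\zeta,\zeta'))$ is a polynomial of degree less than $d$ in $\zeta$. By lemma 5.2(ii), each unit is independent of at least $d$ coordinates of $\zeta$. So the product of a unit with a monomial of this polynomial is independent of at least one coordinate, and its alternating sum vanishes. It follows that $\sum_a\pi(a)G(a)=0$, which gives (5).

The proposition follows from (3), (4), (5) and $L\le k$. $\triangle$

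## 6 A Function that Needs Precise Hidden Weights

We now turn proposition 5.3 into a statement about signs. The address will select a few registers, and the output will be the product of the values of $h$ on these registers. If a selected register is drawn from the distribution $\nu$ of lemma 3.3, a rescaled potential with the correct signs is forced to be tiny. We shall show that almost all registers can be drawn in this way while the potential remains sizeable somewhere on the box.

### 6.1 Registers

Put $t=\lceil2\Gamma/\gamma\rceil$, and take $h$ and $\nu$ on $\mathbb B^t$ from section 3. Each argument of $h$ is encoded by a small two-party function, as in the pattern matrix and block composition methods [She11, SZ09].

Let $\kappa=2\lceil\log n\rceil$. For $y,y'\in\mathbb B^{\kappa+1}$, with coordinates numbered from 0, define

$$Q(y,y')=y_0y'_0\,(-1)^{|\{1\le j\le\kappa\,:\;y_j=y'_j=-1\}|}.$$

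The kernel $Q$ has zero row and column means. It is the tensor product of the kernel $y_0y_0'$, of norm 1, with a Hadamard matrix of order $2^\kappa$. Hence $\|Q\|=2^{-\kappa/2}\le1/n$.

A *register* $(u^i,v^i)$ consists of $t$ such pairs $(y,y')$. Its *content* $z^i\in\mathbb B^t$ lists the $t$ values of $Q$. A signed measure $\mu$ on $\mathbb B^t$ defines a kernel on a register by

$$\tilde\mu(u^i,v^i)=2^t\mu(z^i)=\sum_S\hat\mu(S)\prod_{j\in S}z^i_j .$$

The terms of this sum have mutually orthogonal row spaces and mutually orthogonal column spaces. Therefore $\|\tilde\mu\|=\max_S|\hat\mu(S)|\,\|Q\|^{|S|}$. Using lemma 3.3 for $|S|\le\gamma t$, and $\|Q\|^{|S|}\le2^{-\gamma t}$ for the other sets, we obtain

$$\tilde\nu\ge0,\qquad\|\tilde\nu\|=1,\qquad\|1-\tilde\nu\|\le\frac1n,\qquad\|h(z^i)\,\tilde\nu\|\le2^{-\gamma t}.\tag{6}$$

Let $m=r(r+1)$. We use $M=mdJ$ registers, divided into $m$ classes of $dJ$ registers each. The number of inputs needed is

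$$K+2Mt(\kappa+1)=O(Bd^4J^3\log^2n)=O(n^{1-\varepsilon/20}\log^2n).$$

So they fit among the $n$ inputs, and $M\le n/4$. The unused inputs are ignored by $f$, and we fix them arbitrarily in the network. We write $u=(u^i)_i$ and $v=(v^i)_i$.

> **Lemma 6.1** One can assign to each address $a$ a set $T(a)$, consisting of one register from each class, so that every set $D$ of at most $d$ registers contains $T(a)$ for at most $d$ addresses $a$.

**Proof**: Choose all the registers independently and uniformly in their classes. It suffices to consider $|D|=d$. For one address, $T(a)\subseteq D$ has probability at most $J^{-m}\le n^{-(r+1)}$. The probability of failure is thus at most

$$M^d\,n^{r(d+1)}\,n^{-(r+1)(d+1)}<1.\qquad\triangle$$

Fix such a table $T$. It depends only on $n$ and $\varepsilon$. The function of theorem 2.2 is

$$f(x,u,v)=\prod_{i\in T(a(x))}h(z^i).\tag{7}$$

### 6.2 The function is easy

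**Proof of theorem 2.2(a)**: Write $h=\operatorname{sgn}\ell$, where $\ell$ is affine and does not vanish on $\mathbb B^t$. Then $f$ is the sign of

$$\sum_a\mathbf 1[a(x)=a]\prod_{i\in T(a)}\ell(z^i).$$

Expanding the products gives at most $n^r(t+1)^m$ terms. Each is a multiple of the indicator of an address times at most $m$ values of $Q$. These values depend on $O(\log n)$ inputs, so their product is a linear combination of $n^{O(1)}$ parities.

An address indicator times a parity is a function of $r+1$ sums of inputs. Lemma 4.1, with weight bound $n$, represents it by a threshold $n$-network of size $n^{O(1)}$. $\triangle$

### 6.3 The function is hard

**Proof of theorem 2.2(b)**: Suppose that a $B$-network of size at most $2^{n^{\varepsilon/5}}$ has a potential $p$ with $fp>0$. Take the box of lemma 5.2, and write $p_\xi(u,v)=p(x(\xi),u,v)$.

*Rescaling.* By (1), there is a decomposition $p_\xi(u,v)=\sum_{j\le\rho}A_j(\xi,u)A'_j(v)$. So the positive kernel $H=\sum_\xi p_\xi^2$ has rank at most $\rho^2$. Apply lemma 3.2, and put $q_\xi=\sqrt{\omega(u)\omega'(v)}\,p_\xi$. Then

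$$\tilde H=\sum_\xi q_\xi^2\le4\rho^2,\qquad\|\tilde H\|\le1,\qquad\tfrac12\le\mathbb E\tilde H\le1 .\tag{8}$$

The kernel $\tilde H$ has rank at most $\rho^2$. Each $q_\xi$ has rank at most $\rho$ and satisfies $\mathbb E[q_\xi^2]\le1$ and $|q_\xi|=f(x(\xi),\cdot,\cdot)\,q_\xi$.

*Almost all registers can be drawn from $\nu$.* Let $\tilde\nu_i$ be the kernel $\tilde\nu$ on register $i$. For a set $D$ of registers, put $\mu_D=\prod_{i\notin D}\tilde\nu_i$, which is nonnegative. Expanding $\prod_i(\tilde\nu_i+(1-\tilde\nu_i))$ gives

$$1=\sum_SN_S,\qquad N_S=\mu_S\prod_{i\in S}(1-\tilde\nu_i).$$

By (6), $\|N_S\|\le n^{-|S|}$. By (2) and (8),

$$\sum_{|S|>d}\big|\mathbb E[\tilde HN_S]\big|\le\rho^2\sum_{j>d}(M/n)^j\le\frac{\rho^2\,4^{-d}}3<\frac14 .$$

The sets with $|S|\le d$ therefore contribute at least $\frac14$ to $\mathbb E\tilde H$. Now $N_S=\sum_{D\subseteq S}\pm\mu_D$, and there are at most $(2M+1)^d\le n^d$ pairs $D\subseteq S$ with $|S|\le d$. Hence some $D$ with $|D|\le d$ satisfies

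$$\mathbb E[\tilde H\mu_D]\ge\tfrac14\,n^{-d}.\tag{9}$$

Put $E=\{a:T(a)\subseteq D\}$. By lemma 6.1, $|E|\le d$.

*The potential is tiny outside $E$.* Let $a(\xi)\notin E$. The kernel $f(x(\xi),\cdot,\cdot)\,\mu_D$ is a tensor product over the registers. Each factor is one of $1$, $h(z^i)$, $\tilde\nu_i$ and $h(z^i)\tilde\nu_i$, and so has norm at most 1. The last kind occurs at least once, because $T(a(\xi))\not\subseteq D$. Thus (2) and (6) give

$$\mathbb E\big[\,|q_\xi|\,\mu_D\big]=\mathbb E\big[q_\xi\,f(x(\xi),\cdot,\cdot)\,\mu_D\big]\le\rho^{1/2}\,2^{-\gamma t}\le\rho^{1/2}\,2^{-2\Gamma}.$$

With $Z=\sum_{\xi:\,a(\xi)\notin E}|q_\xi|$, it follows that

$$\mathbb E[Z\mu_D]\le2^k\rho^{1/2}\,2^{-2\Gamma}.\tag{10}$$

*The contradiction.* For fixed $(u,v)$, the function $\xi\mapsto q_\xi(u,v)$ is a nonnegative multiple of the potential on the box. Proposition 5.3 gives $\max_\xi|q_\xi|\le2^\Gamma Z$ at every point $(u,v)$, and so $\tilde H^{1/2}\le2^{k/2+\Gamma}Z$. Since also $\tilde H^{1/2}\le2\rho$ by (8), we have

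$$\tilde H\le2\rho\,2^{k/2+\Gamma}Z .$$

Multiply by $\mu_D$ and take means. By (9) and (10),

$$2^\Gamma\le8\rho^{3/2}\,2^{3k/2}\,n^d=2^{3(d+k)/2}\,n^d .$$

But $\Gamma\ge2k+d\log n$ by (3), and $k=dL>3d$. This is a contradiction. $\triangle$

## 7 Conclusions

For polynomial-size networks with one hidden layer, polynomial integer hidden weights, and free thresholds and output weights, $(1+\varepsilon)\log n$ bits per hidden weight always suffice, while $(1-\varepsilon)\log n$ bits do not. The lower bound is about representation. It therefore applies to every training method confined to one hidden layer with such weights, whatever energy function it minimizes and however many units it updates at a time.

Depth removes the obstacle. By [GHR92], the function (7) has a polynomial-size circuit of depth three with polynomial weights. Copying inputs and units turns this circuit into a polynomial-size majority network with three hidden layers. The freedom to add layers, which the algorithms of [MA95] retain, can thus save more than any polynomial factor in size.

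Three questions remain open.

1. For $B=\lfloor n^{1-\varepsilon}\rfloor$, the worst-case size lies between $2^{n^{\varepsilon/5}}$ and $2^{O(n^\varepsilon\log^2n)}$. The exact exponent is not determined here.
2. At $B=n$ our simulation is only quasi-polynomial, and we do not know whether $\mathcal C_1=\mathcal C_2$.
3. The table $T$ is obtained by a probabilistic argument. An explicit table would make the function (7) explicit, since $h$ is explicit in [She21].
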